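# On the classes of functions for which second-order Dini conditions are sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev, Guerraggio and Rocca asked for classes of functions on $\mathbb R^m$ in which the second-order conditions in Dini derivatives are sufficient for a local minimum, and showed that $\mathcal C^{1,1}$ is one. For $m\ge2$ we prove two classifications, neither of which assumes rotational symmetry.

In the scalar problem we treat all classes defined by the local boundedness of a system of homogeneous second-order operators with constant coefficients. The conditions are sufficient exactly when the quadratic forms annihilated by the system include neither two independent squares nor a pair violating the semidefinite version of Finsler's lemma. Some of these classes contain functions that are not locally Lipschitz.

In the vector problem, with at least two criteria and any pointed closed convex ordering cone with nonempty interior, we treat all linear classes of continuous functions that contain the quadratic polynomials and are closed under convolution with compactly supported integrable kernels. The conditions are sufficient exactly when all Hessians in the class are locally bounded modulo the multiples of one positive definite matrix.

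*Key words:* Scalar and vector optimization, Dini derivatives, Second-order optimality conditions, Isolated minimizers, Spaces of quadratic forms.

*Math. Subject Classification:* 90C29, 90C46, 49J52.

## 1 Introduction

Throughout, $m\ge 2$, the Euclidean norm is written $|\cdot|$, and $S$ is the unit sphere of $\mathbb R^m$. We study the local problems
$$\varphi(x)\to\min,\qquad f(x)\to\min,\qquad x\in\mathbb R^m,$$
where $\varphi$ is real valued and $f$ takes values in $\mathbb R^n$, ordered by a cone.

Conditions in Hadamard derivatives characterize the isolated minimizers of second order of arbitrary functions [3, 8]. Dini derivatives are easier to compute, but they see a function on one ray at a time. It has been known since Peano that a minimum along every ray need not be a local minimum. Ginchev, Guerraggio and Rocca [4, Problem 1] therefore asked for classes of functions in which the Dini conditions are sufficient. They proved that $\mathcal C^{1,1}$ is such a class, for scalar and for vector problems, and that the locally Lipschitz functions are not. Later work weakened the hypothesis to $\ell$-stability [1, 2] and gave $\mathcal C^1$ counterexamples [5, 8].

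Our purpose is to classify the classes that solve this problem. Some structure has to be imposed, since otherwise the answer is the set of all functions for which the implication happens to hold. In Section 2 we introduce two kinds of classes. A class $\mathcal F_V$ consists of the continuous functions whose Hessian is locally bounded modulo a linear space $V$ of quadratic forms. A *convolution class* is any linear class of continuous functions that contains the quadratic polynomials and is closed under convolution with compactly supported integrable kernels.

Sections 3 and 4 solve the scalar problem for every $\mathcal F_V$. There are only two obstructions, and each involves just two elements of $V$ (Theorem 2). No ellipticity is assumed.

Section 5 solves the vector problem for every convolution class. The maximal solutions are the classes $\mathcal F_V$ with $V$ spanned by one positive definite form (Theorem 3). Thus any solution that goes beyond $\mathcal C^{1,1}$ singles out a Euclidean structure on the decision space, up to a factor.

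Section 6 compares these results with earlier ones. It also shows that scalar convolution classes cannot be reduced to the classes $\mathcal F_V$. We do not classify all convolution classes in the scalar case.

## 2 Dini conditions and classes of functions

The lower Dini derivatives of $\varphi$ at $x^0$ in a direction $u$ are
$$\varphi'_D(x^0,u)=\liminf_{t\to+0}\frac{\varphi(x^0+tu)-\varphi(x^0)}{t},$$
$$\varphi''_D(x^0,u)=\liminf_{t\to+0}\frac{2}{t^2}\big(\varphi(x^0+tu)-\varphi(x^0)-t\varphi'_D(x^0,u)\big),$$
the second being defined when the first is finite. The scalar conditions of [4] require, for each $u\in S$, that either $\varphi'_D(x^0,u)>0$, or $\varphi'_D(x^0,u)=0$ and $\varphi''_D(x^0,u)>0$. This is equivalent to
$$\liminf_{t\to+0}\ t^{-2}\big(\varphi(x^0+tu)-\varphi(x^0)\big)>0\quad\text{for every }u\in S.\tag{1}$$
The point $x^0$ is an *isolated minimizer of second order* if $\varphi(x)\ge\varphi(x^0)+\gamma|x-x^0|^2$ near $x^0$ for some $\gamma>0$.

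In the vector problem, $C\subset\mathbb R^n$ is a pointed closed convex cone with nonempty interior, and $C'$ is its positive polar cone. The oriented distance from $y$ to $-C$ is
$$D(y)=\max\{\langle\xi,y\rangle\mid \xi\in C',\ |\xi|=1\}.$$
The point $x^0$ is a *w-minimizer* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for $x$ near $x^0$. It is an *isolated minimizer of second order* if $D(f(x)-f(x^0))\ge\gamma|x-x^0|^2$ near $x^0$ for some $\gamma>0$.

For $f$ Fréchet differentiable at $x^0$, let $\Lambda=\{\xi\in C'\mid|\xi|=1,\ \xi f'(x^0)=0\}$. The vector Dini conditions are
$$\begin{gathered}\Lambda\ne\emptyset,\quad\text{and for every }u\in S\text{ with }f'(x^0)u\in-C,\\ \liminf_{t\to+0}\ t^{-2}\max_{\xi\in\Lambda}\langle\xi,f(x^0+tu)-f(x^0)\rangle>0.\end{gathered}\tag{2}$$
When $f$ is $\mathcal C^{1,1}$, its second-order difference quotients are bounded. Then (2) coincides with the sufficient conditions of [4, Theorem 5], which are written with the cluster points of these quotients.

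**Theorem 1 ([4])** *For $\mathcal C^{1,1}$ functions, each of the conditions (1) and (2) implies that $x^0$ is an isolated minimizer of second order of the corresponding problem.*

We identify quadratic forms with symmetric matrices, and write $Q\ge0$ when $Q$ is nonnegative everywhere.

**Definition 1** *Let $V$ be a linear space of quadratic forms and let $\pi$ be the orthogonal projection onto $V^\perp$. The class $\mathcal F_V$ consists of the continuous functions $\varphi$ on $\mathbb R^m$ whose distributional Hessian satisfies $\pi\varphi''\in L^\infty_{\rm loc}$.*

Equivalently, we fix homogeneous second-order operators $L_1,\dots,L_N$ with constant real coefficients and require $L_i\varphi\in L^\infty_{\rm loc}$ for all $i$. Then $V$ is the space of forms annihilated by all the $L_i$. We have $\mathcal F_{\{0\}}=\mathcal C^{1,1}$ and $\mathcal F_V\cap\mathcal F_W=\mathcal F_{V\cap W}$.

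**Definition 2** *A convolution class is a linear space $\mathcal F$ of continuous functions on $\mathbb R^m$ which contains the polynomials of degree at most two, and contains $k*\varphi$ whenever $\varphi\in\mathcal F$ and $k\in L^1$ has compact support.*

Each $\mathcal F_V$ is a convolution class. So are the local Hölder, Sobolev and Besov spaces of continuous functions, isotropic or not.

Conditions (1), (2) and the notions of minimizer are preserved by translations and invertible linear substitutions. In the proofs we may therefore take $x^0=0$, assume that the function vanishes there, and change coordinates linearly.

## 3 Spaces of quadratic forms

Let $P\ge0$. By Finsler's lemma, if $Q$ is positive at the nonzero points where $P$ vanishes, then $Q+\lambda P$ is positive definite for large $\lambda$. The semidefinite version of this statement can fail.

**Definition 3** *Quadratic forms $P,Q$ are a Peano pair if $P\ge0$, the form $Q$ is nonnegative on $\{P=0\}$, and there is no real $\lambda$ with $Q+\lambda P\ge0$.*

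The basic example is $P=x_2^2$, $Q=x_1x_2$. The form $Q+\lambda P$ is always negative somewhere, but it is nonnegative in any fixed direction once $\lambda$ is large. The same pattern appears in Pataki's description of badly behaved semidefinite systems [11].

A finite set $U\subset S$ is a *test set* for $V$ if every $Q\in V$ that is nonnegative on $U$ satisfies $Q\ge0$. The next lemma is a relative of Mirkil's characterization of polyhedral cones by their plane projections [10].

**Lemma 1** *The space $V$ has a test set if and only if it contains no Peano pair.*

**Proof** Let $U$ be a test set, and let $P,Q\in V$ with $P\ge0$ and $Q$ nonnegative on $\{P=0\}$. For large $\lambda$ the form $Q+\lambda P$ is nonnegative on $U$, hence everywhere.

For the converse we use induction on the number of variables. The case of one variable is trivial. Since the unit sphere of $V$ is compact, it suffices to find, for each nonzero $P\in V$, a finite set $U_P$ that tests all forms of $V$ near $P$. If $P(u)<0$ for some $u\in S$, take $U_P=\{u\}$. If $P$ is positive definite, any set will do. It remains to consider $P\ge0$ with kernel $N\ne\{0\}$.

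The space $V|_N$ of restrictions to $N$ contains no Peano pair. Indeed, let $P_1,Q\in V$, with $P_1$ nonnegative on $N$ and $Q$ nonnegative on $N\cap\{P_1=0\}$. By hypothesis $P_1+\lambda P\ge0$ for some $\lambda$. The form $P_2=P_1+(\lambda+1)P\ge0$ vanishes exactly on $N\cap\{P_1=0\}$. Hence $Q+\mu P_2\ge0$ for some $\mu$, and $Q+\mu P_1$ is nonnegative on $N$.

By induction, $V|_N$ has a test set $U_P\subset N$. The polyhedral cone
$$K=\{G\in V\mid G\text{ is nonnegative on }U_P\}$$
has finitely many generators $G_i$. They are nonnegative on $N$, so $G_i+\lambda P\ge0$ for one $\lambda>0$ and all $i$. By Carathéodory's theorem, each $G\in K$ can be written as $\sum c_iG_i$ with $c_i\ge0$ and $\sum c_i\le c\|G\|$, where $c$ is a constant.

Now let $Q\in V$ be close to $P$ and nonnegative on $U_P$. Then $Q-P\in K$, and
$$Q=P+\sum c_iG_i\ge\Big(1-\lambda\sum c_i\Big)P\ge0.\qquad\square$$

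**Lemma 2** *Let $U$ be a test set for $V$, and let the sequence $Q_j\in V$ be bounded below on $U$. Let $u^j\to u$ and let $\beta_j$ be a bounded real sequence. If $\liminf(Q_j(u)+\beta_j)>0$, then $\liminf(Q_j(u^j)+\beta_j)>0$.*

**Proof** The forms of $V$ that are nonnegative on $U$ make up a polyhedral cone, with generators $P_1,\dots,P_r\ge0$. By Hoffman's lemma [6], the distance to this cone is at most a constant times the largest violation of its defining inequalities. Hence
$$Q_j=\sum_i a_{ij}P_i+B_j,\qquad a_{ij}\ge0,\qquad \sup_j\|B_j\|<\infty.$$
There are $\delta_j\to0$ with $P_i(u^j)\ge(1-\delta_j)P_i(u)$ for all $i$. This follows from continuity if $P_i(u)>0$, and from $P_i\ge0$ otherwise. Consequently
$$Q_j(u^j)+\beta_j\ge(1-\delta_j)(Q_j(u)+\beta_j)+o(1).\qquad\square$$

## 4 The scalar problem

By a *square* we mean the square of a nonzero linear form. Two squares are *independent* if they are not proportional. We need a substitute for Taylor's formula in two situations.

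**(I)** $V$ contains no square. We put $I=\{1,\dots,m\}$ and $g=0$.

**(II)** $x_1^2\in V$, and every element of $V$ that is a square or is divisible by $x_1$ is a multiple of $x_1^2$. We put $I=\{2,\dots,m\}$ and $g(s)=\varphi(s,0,\dots,0)$.

In case (I) the system is elliptic, and the proof below is the classical estimate for potentials. In case (II) it is degenerate, and $g$ can be any continuous function.

**Lemma 3** *Assume (I) or (II), and let $\varphi\in\mathcal F_V$, $\varphi(0)=0$. Then the derivatives $\partial_i\varphi$, $i\in I$, exist and are continuous near $0$. For small $t>0$ and $|x|\le2$,*
$$\varphi(tx)=g(tx_1)+t\sum_{i\in I}\partial_i\varphi(0)x_i+t^2\big(Q_t(x)+R_t(x)\big),\tag{3}$$
*where $Q_t\in V$ and the functions $R_t$ are uniformly bounded and equicontinuous. In case (I) they have a common Lipschitz constant. Moreover, for small $t,\tau>0$,*
$$\|Q_t-Q_\tau\|\le c\,(1+|\log(t/\tau)|).\tag{4}$$

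**Proof** *The symbol.* Put $a(\zeta)=\pi(\zeta\zeta^T)$. We claim that for $i\in I$ there is a smooth map $b_i:\mathbb R^m\setminus\{0\}\to V^\perp$, positively homogeneous of degree $-1$, such that
$$\zeta_i=\langle b_i(\zeta),a(\zeta)\rangle.$$
By a partition of unity it suffices to construct $b_i$ locally on $S$. Where $a(\zeta)\ne0$, take $b_i=\zeta_i\,a/\langle a,a\rangle$. Since $a(\zeta)=0$ means $\langle\zeta,x\rangle^2\in V$, this leaves only the points $\pm e_1$ in case (II).

Near these points write $\zeta=\zeta_1e_1+\eta$ with $\eta\perp e_1$, and put $v=\zeta_1e_1+\eta/2$. Define
$$M(\zeta)w=\pi(vw^T+wv^T),\qquad w\perp e_1.$$
Then $a(\zeta)=M(\zeta)\eta$. By (II) the maps $M(\pm e_1)$ are injective. Thus $M(\zeta)$ has a smooth left inverse nearby, and its rows give the $b_i$.

*The derivatives.* Since $m\ge2$, the map $b_i$ is locally integrable. Its inverse Fourier transform is therefore smooth off the origin and homogeneous of degree $1-m$ [7, Section 7.1], and so is a locally integrable function. We obtain real kernels $K_i$ with these properties such that
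$$\partial_i\psi=K_i*\pi\psi''$$
for every compactly supported real distribution $\psi$. Here the scalar product of matrices is understood in the convolution.

Take $\psi=\chi\varphi$, where $\chi$ is a smooth cutoff equal to one near $0$. Then $\pi\psi''$ is the sum of the bounded function $w=\chi\pi\varphi''$ and a distribution vanishing near $0$. Hence, near $0$, the derivative $\partial_i\varphi$ equals $K_i*w$ plus a smooth function. In particular it is continuous. By homogeneity,
$$t^{-1}\big((K_i*w)(tx)-(K_i*w)(0)\big)=\int\big(K_i(x-z)-K_i(-z)\big)w(tz)\,dz.$$
Let $|x|\le2$. The integral over $|z|\le4$ is bounded and equicontinuous in $x$, uniformly in $t$, by continuity of translation in $L^1_{\rm loc}$. From the integral over $|z|>4$ subtract its linear part at $x=0$. The remainder has gradient bounded by $c\int_{|z|>4}|z|^{-m-1}dz$.

Put $\psi_t(x)=t^{-2}\big(\varphi(tx)-t\sum_{i\in I}\partial_i\varphi(0)x_i\big)$. We have shown that
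$$\partial_i\psi_t(x)=\langle l_{i,t},x\rangle+E_{i,t}(x),\qquad i\in I,$$
where $l_{i,t}\in\mathbb R^m$ and the $E_{i,t}$ are uniformly bounded and equicontinuous on $|x|\le2$.

*The quadratic part.* Let $H_t$ be the value of the distribution $\psi_t''$ on a fixed test function of integral one, supported in the unit ball. The matrices $\pi H_t$ are bounded. For $i\in I$, integration by parts shows that the $i$-th row of $H_t$ is $l_{i,t}+O(1)$.

Let $Q_t\in V$ have Hessian $H_t-\pi H_t$. In case (II), subtract a multiple of $x_1^2$ so that $Q_t$ vanishes on the first axis. Define $R_t$ by (3). Then $R_t$ vanishes where $x_i=0$ for all $i\in I$, and the derivatives $\partial_iR_t$, $i\in I$, are uniformly bounded and equicontinuous. Integration in these variables gives the assertions about $R_t$.

Finally, for $t/2\le\tau\le t$, formula (3) gives
$$Q_\tau(x)-Q_t(x)=(t/\tau)^2R_t(\tau x/t)-R_\tau(x),$$
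which is bounded. Iteration proves (4). $\square$

**Theorem 2** *Let $m\ge2$ and let $V$ be any linear space of quadratic forms on $\mathbb R^m$. The following statements are equivalent.*

a) *For every $\varphi\in\mathcal F_V$, each point satisfying (1) is an isolated minimizer of second order.*

b) *For every $\varphi\in\mathcal F_V\cap\mathcal C^1$, each point satisfying (1) is a local minimizer.*

c) *$V$ contains neither a Peano pair nor two independent squares.*

d) *$V$ has a test set and does not contain two independent squares.*

Clearly a) implies b), and c) is equivalent to d) by Lemma 1.

**Proof that c) and d) imply a).** If $V$ contains a square, we may assume it is $x_1^2$. A form $x_1\ell(x)\in V$ with $\ell$ independent of $x_1$ would make a Peano pair with it. So (I) or (II) holds. Let $U$ be a test set.

Let $\varphi(0)=0$ and let (1) hold at $0$. Applying (1) to $\pm e_i$ gives $\partial_i\varphi(0)=0$ for $i\in I$. Suppose that $0$ is not an isolated minimizer of second order. Then there are nonzero $x^j\to0$ with
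$$\varphi(x^j)\le|x^j|^2/j,\qquad x^j/|x^j|\to u\in S.$$
Write $x^j=t_ju^j$. We take $t_j=|x^j|$, except in case (II) with $u_1\ne0$, where we take $t_j=x_1^j/u_1$ so that $u_1^j=u_1$. Always $u^j\to u$.

We shall find $P_j\in V$, bounded below on $U$, such that
$$\frac{\varphi(t_ju)}{t_j^2}=P_j(u)+R_{t_j}(u),\qquad \frac{\varphi(t_ju^j)}{t_j^2}=P_j(u^j)+R_{t_j}(u^j)+o(1).\tag{5}$$
Lemma 2 with $\beta_j=R_{t_j}(u)$, together with equicontinuity, then gives $\liminf\varphi(x^j)/t_j^2>0$. This is a contradiction.

In case (I) take $P_j=Q_{t_j}$. The lower bound on $U$ follows from (1) and (3).

In case (II) take $P_j=Q_{t_j}+\mu_jx_1^2$, with $\mu_j$ to be chosen. At the points $w\in U$ with $w_1=0$, the lower bound again follows from (1) and (3). Put $s_j=x_1^j$. For large $j$, the equality $s_j=0$ is possible only if $u_1=0$. For such $j$, choose $\mu_j$ so that $P_j$ is nonnegative at the other points of $U$. The choice does not affect (5).

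Suppose $s_j\ne0$, and put $\kappa_j=g(s_j)/s_j^2$. Let $w\in U$ with $w_1\ne0$. The points $(s_j/w_1)w$ tend to zero on a fixed line, so $\varphi$ is nonnegative at them for large $j$. Formula (3) with $t=|s_j/w_1|$ gives $\kappa_jw_1^2+Q_t(w)\ge-c$. Since $t/t_j=|u_1^j/w_1|$, inequality (4) yields
$$\kappa_jw_1^2+Q_{t_j}(w)\ge-c'\big(1+\big|\log|u_1^j|\big|\big).$$
If $u_1\ne0$, the right side is bounded, and $\mu_j=\kappa_j$ has the required properties. If $u_1=0$, take $\mu_j=\kappa_j+1/|u_1^j|$. The added term dominates the logarithm on $U$. It contributes $0$ at $u$ and $|u_1^j|\to0$ at $u^j$, so (5) holds. $\square$

**Proof that b) implies c).** Fix a smooth function $\theta:\mathbb R\to[0,1]$ with support in $(-1,1)$ and $\theta(0)=1$.

$1^0$. Let $P,Q\in V$ be a Peano pair. Choose $c_j>0$ so that $Q_j=c_j(Q+jP)$ has minimum $-2$ on $S$. For each fixed $u$ we have $Q_j(u)\ge0$ for all large $j$. Put $N_j=\max_S|Q_j|$. Choose increasing $T_j\ge2N_j$ so that the intervals $[T_j-N_j,T_j+N_j]$ are disjoint. With $\tau=\log(1/|x|)$, define
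$$\varphi(x)=|x|^2+\sum_j\theta\Big(\frac{\tau-T_j}{N_j}\Big)Q_j(x),\qquad\varphi(0)=0.$$
Differentiating the $j$-th cutoff produces a factor $1/N_j$. Hence, off the origin,
$$\varphi''=\sum_j\theta\Big(\frac{\tau-T_j}{N_j}\Big)Q_j''+O(1).$$
On the support of the $j$-th term $N_j\le\tau$. Thus $\varphi=O(\tau|x|^2)$, $\varphi'=O(\tau|x|)$ and $\varphi''=O(\tau)$ near $0$. It follows that $\varphi\in\mathcal C^1$, that its distributional Hessian is the pointwise one, and that $\varphi\in\mathcal F_V$.

For each $u\in S$ we have $\varphi(tu)\ge t^2$ for small $t$. But $\varphi$ takes a negative value on each sphere $|x|=e^{-T_j}$. So b) fails.

$2^0$. Let $V$ contain two independent squares, which we take to be $x_1^2$ and $x_2^2$. For $j\ge1$ put $a_j=2^{-j^2}$ and $\varepsilon_j=2^{-j-3}$, and let
$$w_1(s)=\sum_j\theta\Big(\frac{s/a_j-1}{\varepsilon_j}\Big),\qquad w_2(s)=\sum_j\theta\Big(\frac{s/a_j-1-3\varepsilon_j}{\varepsilon_j}\Big).$$
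In each sum the supports are disjoint. Define
$$\varphi(x)=|x|^2-3x_1x_2+3x_1^2(1-w_1(x_1))+3x_2^2(1-w_2(x_2)).$$
This function belongs to $\mathcal F_V$, and it is $\mathcal C^1$ because $a_j/\varepsilon_j\to0$.

Fix $u\in S$. Suppose that $tu_1$ lies in the $j$-th support of $w_1$ and $tu_2$ in the $k$-th support of $w_2$. Both indices tend to infinity as $t\to+0$. If $j=k$, then $1<u_2/u_1<1+6\varepsilon_j$. If $j\ne k$, then $u_2/u_1$ is within a factor $2$ of $a_k/a_j$, and $|\log(a_k/a_j)|\to\infty$. Both alternatives are impossible for small $t$.

Thus $w_1(tu_1)w_2(tu_2)=0$ for small $t$. The forms $x_1^2-3x_1x_2+4x_2^2$ and $4x_1^2-3x_1x_2+x_2^2$ are positive definite, so (1) holds at $0$. However,
$$\varphi\big(a_j,(1+3\varepsilon_j)a_j,0,\dots,0\big)=(-1+o(1))a_j^2.$$
Again b) fails. $\square$

**Corollary 1** *For a class defined by one nonzero operator $L$, statement a) holds if and only if $L$ is elliptic. For $m=2$, it holds if and only if $\dim V\le1$ or the class is defined by one elliptic operator.*

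**Proof** If the coefficient matrix of $L$ is definite, then $V$ contains no nonzero $P\ge0$, and c) holds. Otherwise there are two possibilities. The symbol may vanish on two independent vectors, which gives two independent squares. Or the matrix is semidefinite with kernel spanned by a vector $\zeta$. Then $\langle\zeta,x\rangle^2$ and $\langle\zeta,x\rangle\langle\eta,x\rangle$, with $\eta$ independent of $\zeta$, are a Peano pair in $V$. The second assertion follows because both obstructions need $\dim V\ge2$, and the space of all forms in two variables has dimension three. $\square$

**Example 1** In higher dimensions there are many other solutions. Every space of diagonal forms has the test set $\{e_1,\dots,e_m\}$, so it satisfies a) unless it contains two independent squares. For $m=3$, statement a) holds for
$$\operatorname{span}\{x_1^2+x_2^2,\ x_2^2+x_3^2\}\quad\text{and}\quad\operatorname{span}\{x_1^2,\ x_2^2+x_3^2\}.$$
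The second class contains every continuous function of $x_1$. On the other hand, a) fails for $\operatorname{span}\{x_2^2+x_3^2,\ x_1x_2\}$, although by Lemma 3 all functions of this class are $\mathcal C^1$.

## 5 The vector problem

For vector problems we need not assume that the class is described by differential operators. A bound on such operators is part of the conclusion.

**Theorem 3** *Let $m,n\ge2$, let $C\subset\mathbb R^n$ be a pointed closed convex cone with nonempty interior, and let $\mathcal F$ be a convolution class on $\mathbb R^m$. The following statements are equivalent.*

a) *Whenever $f\in\mathcal F^n$ is differentiable at $x^0$ and satisfies (2), the point $x^0$ is an isolated minimizer of second order.*

b) *Whenever $f\in\mathcal F^n$ is differentiable at $x^0$ and satisfies (2), the point $x^0$ is a w-minimizer.*

c) *There is a positive definite quadratic form $A$ such that $\mathcal F\subset\mathcal F_{\mathbb RA}$.*

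Clearly a) implies b). The other two implications occupy the next two subsections.

### 5.1 Sufficient conditions and their reversal

**Proof that c) implies a).** We may take $A(x)=|x|^2$, $x^0=0$ and $f(0)=0$. The space $\mathbb RA$ contains no square. Applying Lemma 3 to the components of $f$ gives
$$f(tx)=tf'(0)x+t^2\big(|x|^2a_t+R_t(x)\big),\qquad|x|\le2,\tag{6}$$
where $a_t\in\mathbb R^n$, $|a_t|=O(\log(1/t))$, and the $R_t$ are uniformly bounded and uniformly Lipschitz.

If the conclusion fails, there are $t_j\to+0$ and $u^j\to u$ in $S$ with $D(f(t_ju^j))\le t_j^2/j$. Dividing by $t_j$ gives $D(f'(0)u)\le0$, that is, $f'(0)u\in-C$. For every $\xi\in\Lambda$, formula (6) gives
$$t_j^{-2}\langle\xi,f(t_ju)\rangle=t_j^{-2}\langle\xi,f(t_ju^j)\rangle+\langle\xi,R_{t_j}(u)-R_{t_j}(u^j)\rangle\le\frac1j+c|u-u^j|.$$
This contradicts (2). $\square$

For semialgebraic cones, such as polyhedral, Lorentz and semidefinite cones, the conditions are also necessary.

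**Proposition 1** *Let $C$ be semialgebraic, let $A$ be positive definite, and let the components of $f$ belong to $\mathcal F_{\mathbb RA}$. Then $x^0$ is an isolated minimizer of second order if and only if (2) holds.*

**Proof** Keep the normalization above, and let $D(f(x))\ge\gamma|x|^2$ near $0$. The range $E$ of $f'(0)$ does not meet $-\operatorname{int}C$, so $\Lambda\ne\emptyset$ by separation. Put $K=\operatorname{cl}(C+E)$. Since $K'=C'\cap E^\perp$,
$$\operatorname{dist}(y,-K)=\max\Big\{0,\ \max_{\xi\in\Lambda}\langle\xi,y\rangle\Big\}.$$
If (2) fails in a direction $u$, there are $t_j\to+0$ for which $y_j=a_{t_j}+R_{t_j}(u)$ satisfies $\operatorname{dist}(y_j,-K)\to0$.

Fix $0<\varepsilon<\gamma/2$ and put
$$\omega(N)=\sup_{|y|\le N,\ \operatorname{dist}(y,-K)\le\varepsilon}\ \inf\{|w|\mid\operatorname{dist}(y+f'(0)w,-C)<2\varepsilon\}.$$
Each $y$ in the supremum admits some $w$, and this $w$ also serves for nearby $y$. By compactness $\omega$ is finite. It is semialgebraic, so it grows at most polynomially.

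Hence there are $w_j$, bounded by a power of $\log(1/t_j)$, with $\operatorname{dist}(y_j+f'(0)w_j,-C)<2\varepsilon$. For $x^j=t_j(u+t_jw_j)$, formula (6) gives
$$f(x^j)=t_jf'(0)u+t_j^2\big(y_j+f'(0)w_j+o(1)\big).$$
Since $f'(0)u\in-C$, we get $D(f(x^j))\le(2\varepsilon+o(1))t_j^2$. As $|x^j|/t_j\to1$, this is a contradiction. $\square$

### 5.2 Construction of false minimizers

The counterexample must be built inside a class about which very little is known. We use a gliding hump construction.

A sequence $h_k\in\mathcal F$ is called *small* if
$$h_k=\sum_{i=1}^N\kappa_{ik}*\varphi_i+p_k,\qquad \sum_{i=1}^N\|\kappa_{ik}\|_{L^1}+\|p_k\|\to0.$$
Here $\varphi_1,\dots,\varphi_N\in\mathcal F$ are fixed, the kernels are smooth and supported in a fixed ball, and the $p_k$ are polynomials of degree at most two. The quantity tending to zero is the *cost* of $h_k$.

A small sequence tends to zero locally uniformly. Any series of terms taken, with signs, from finitely many small sequences converges locally uniformly to an element of $\mathcal F$, provided the costs are summable. Indeed, the kernels can then be summed in $L^1$.

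A quadratic form $Q$ is *attainable* if there is a small sequence such that
$$h_k(x)=Q(x)+o(|x|^2)\ \text{ as }x\to0\text{ for each }k,\qquad\sup_{0<|x|\le1}\frac{|h_k(x)|}{|x|}\to0.$$
It is *boundedly attainable* if, in addition, $|h_k(x)|\le K|x|^2$ for $|x|\le1$, with $K$ independent of $k$.

For a symmetric matrix $H$, let $H^\circ$ be its trace-free part and $\|H\|$ its operator norm. The next estimate is of the kind used for quasiconformal deformations by Reimann [12].

**Lemma 4** *Let $\psi$ be smooth, with $|\psi|\le\varepsilon$ and $\|(\psi'')^\circ\|\le N$ on the closed ball of centre $x$ and radius $t$. Then $|\psi'(x)|\le\varepsilon/t+2Nt$.*

**Proof** Take $x=0$ and put $\chi(y)=\psi(y)-\psi'(0)y$. For orthogonal unit vectors $u,w$,
$$|\chi'(tu)w|=\Big|\int_0^t\psi''(su)^\circ(u,w)\,ds\Big|\le Nt.$$
Integration along a half circle gives $|\chi(tu)-\chi(-tu)|\le4Nt^2$. Thus $2t|\psi'(0)u|\le2\varepsilon+4Nt^2$ for every $u\in S$. $\square$

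**Lemma 5** *Let $\mathcal F$ be a convolution class.*

a) *If $\mathcal F\not\subset\mathcal C^{1,1}$, some nonzero form is boundedly attainable.*

b) *If $|x|^2$ is boundedly attainable and $\mathcal F\not\subset\mathcal F_{\mathbb R|x|^2}$, some nonzero form of trace zero is attainable.*

**Proof** Put $TH=H$ in case a) and $TH=H^\circ$ in case b). There are $\varphi\in\mathcal F$ and a point $z$ such that $T\varphi''$ is not a bounded function on $|x-z|<1/2$. Let $\varphi_r$, $0<r\le1$, be the standard mollifications of $\varphi$. By weak* compactness,
$$M_r=\max_{|x-z|\le1}(1-|x-z|)^2\|T\varphi_r''(x)\|\to\infty\quad\text{as }r\to+0.$$
Let $z_r$ be a maximum point, and put
$$\delta_r=\tfrac12(1-|z_r-z|),\qquad N_r=\|T\varphi_r''(z_r)\|=\frac{M_r}{4\delta_r^2},\qquad\psi_r(x)=\frac{\varphi_r(z_r+x)}{N_r}.$$
The function $\psi_r$ is the convolution of $\varphi$ with a kernel of norm $1/N_r\to0$, supported in a fixed ball. We have $\|T\psi_r''(0)\|=1$, and $\|T\psi_r''\|\le4$ on $|x|\le\delta_r$. On the unit ball,
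$$|\psi_r|\le\varepsilon_r:=N_r^{-1}\max_{|y-z|\le3}|\varphi(y)|=o(\delta_r^2).$$

For small $r$, Lemma 4 with $N=8$ and $t=\sqrt{\varepsilon_r}$ gives $|\psi_r'|\le17\sqrt{\varepsilon_r}$ on $|x|\le\delta_r/2$. Put
$$h_r(x)=\psi_r(x)-\psi_r(0)-\psi_r'(0)x.$$
The cost of $h_r$ tends to zero. Considering $|x|\le\sqrt{\varepsilon_r}$ and $|x|\ge\sqrt{\varepsilon_r}$ separately, we obtain
$$|h_r(x)|\le34\sqrt{\varepsilon_r}\,|x|,\qquad|x|\le1.\tag{7}$$

In case a), Taylor's formula gives $|h_r(x)|\le2|x|^2$ for $|x|\le\delta_r$. For small $r$, inequality (7) extends this bound to the unit ball. Along a sequence $r\to+0$, the quadratic Taylor terms of $h_r$ converge to some $Q\ne0$. Adding quadratic forms that tend to zero makes these terms equal to $Q$.

In case b), the quadratic Taylor term of $h_r$ is $Z_r+a_r|x|^2$, where $Z_r$ has trace zero. Along a sequence, $Z_r\to Z\ne0$. Let $b_l$ be a sequence attaining $|x|^2$. Then
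$$h_r+Z-Z_r-a_rb_{l(r)}$$
attains $Z$, provided $l(r)$ tends to infinity fast enough. $\square$

**Proof that b) implies c) in Theorem 3.** Suppose c) fails. Then $\mathcal F\not\subset\mathcal C^{1,1}$, and Lemma 5 gives a nonzero boundedly attainable form. There are two cases.

$1^0$. The form is not definite. After multiplication by a nonzero constant, it becomes a form $Q$ that takes a positive value and is attained by a sequence with $|h_k(x)|\le|x|^2/3$ on the unit ball.

$2^0$. The form is definite. After a change of sign and a linear substitution it is $|x|^2$. Let it be attained by $b_l$, with $|b_l(x)|\le K|x|^2$ on the unit ball. Lemma 5 now gives a nonzero form $Q$ of trace zero, attained by a sequence $h_k$.

In both cases $Q$ has a zero and a positive value on $S$. We construct two functions $g,b\in\mathcal F$. All estimates below refer to the unit ball.

*The function $g$.* Inductively choose radii $1=r_0>s_1>r_1>s_2>\cdots$ and terms $G_j$ of the sequence $h_k$. Given $r_{j-1}$, take $G_j$ of cost at most $2^{-j}$ such that
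$$|G_j(x)|\le2^{-j}|x|,\qquad\text{and}\qquad|G_j(x)|\le\tfrac13\,2^{-j}|x|^2\ \text{ for }|x|\ge r_{j-1}.$$
Then take $s_j<r_{j-1}/2$ such that
$$|G_1(x)+\dots+G_j(x)-jQ(x)|\le\tfrac13|x|^2\quad\text{for }|x|\le s_j.$$
In case $1^0$ take $r_j=s_j/2$. In case $2^0$ the radius $r_j$ is chosen in the construction of $b$ below, which uses only $s_j$.

Put $g=\sum_jG_j-3|x|^2$. Then $g\in\mathcal F$ and $g(x)=o(|x|)$. Define
$$\Omega_j=\{s_{j+1}\le|x|\le s_j\}\ \text{ in case }1^0,\qquad\Omega_j=\{r_j\le|x|\le s_j\}\ \text{ in case }2^0.$$
The choices above give
$$\big|g(x)-jQ(x)+3|x|^2\big|\le|x|^2\quad\text{on }\Omega_j.\tag{8}$$
In case $1^0$ we have used here the additional bound $|G_{j+1}|\le|x|^2/3$.

For fixed $u\in S$ we have $|jQ(u)-3|\ge3$ for all large $j$. Hence
$$|g(tu)|\ge2t^2\quad\text{for all sufficiently small }t\text{ with }tu\in\bigcup_j\Omega_j.\tag{9}$$
On the other hand, for large $j$, inequality (8) shows that $g$ takes both signs on every sphere about $0$ contained in $\Omega_j$. Since $m\ge2$, it vanishes somewhere on each such sphere.

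*The function $b$.* We need $b\in\mathcal F$, a constant $K_1$ and spheres $\{|x|=\rho_j\}\subset\Omega_j$ such that
$$\begin{gathered}|b(x)|\le K_1|x|^2,\qquad b(x)<0\ \text{ for }|x|=\rho_j,\\ b(x)\ge\tfrac38|x|^2\ \text{ for small }x\notin\bigcup_j\Omega_j.\end{gathered}\tag{10}$$
In case $1^0$ the sets $\Omega_j$ cover a punctured neighbourhood of $0$. We take $b=-|x|^2$ and $\rho_j=s_j$.

In case $2^0$ put $\eta_j=2^{-j}/16$. Once $s_j$ is known, make the following choices in order.

- Take $b_l$ of cost at most $2^{-j}$, with $|b_l|\le\eta_j|x|^2$ for $|x|\ge s_j$.
- Take $\rho_j<s_j$ with $b_l\ge\frac78|x|^2$ on $|x|=\rho_j$.
- Take $b_{l'}$ of cost at most $2^{-j}$, with $|b_{l'}|\le\eta_j|x|^2$ for $|x|\ge\rho_j$.
- Put $d_j=b_l-b_{l'}$, which is $o(|x|^2)$. Take $r_j<\rho_j$ with $|d_j|\le2\eta_j|x|^2$ for $|x|\le r_j$.

Then $|d_j|\le2K|x|^2$ everywhere, $|d_j|\le2\eta_j|x|^2$ outside $\Omega_j$, and $d_j\ge\frac34|x|^2$ on $|x|=\rho_j$. The sets $\Omega_j$ are disjoint and $\sum2\eta_j=1/8$. Therefore
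$$b=\tfrac12|x|^2-\sum_jd_j$$
belongs to $\mathcal F$ and satisfies (10) with $K_1=2K+1$.

*The vector function.* The sets $C\setminus\{0\}$ and $-C\setminus\{0\}$ are disjoint and relatively closed in the connected set $\mathbb R^n\setminus\{0\}$. So there is $e\notin C\cup(-C)$. By separation there are unit vectors $\xi_+,\xi_-\in C'$ and $\alpha>0$ with
$$\langle\xi_+,e\rangle\ge\alpha,\qquad\langle\xi_-,e\rangle\le-\alpha.$$
Choose a unit vector $v\in\operatorname{int}C$ and a number $M$ with $2M\alpha>K_1$. Put
$$f(x)=Mg(x)e+b(x)v.$$
Then $f\in\mathcal F^n$, $f(0)=0$ and $f'(0)=0$. Thus $\Lambda$ consists of all unit vectors of $C'$.

Fix $u\in S$ and let $t$ be small. Choose $\xi\in\{\xi_+,\xi_-\}$ with $g(tu)\langle\xi,e\rangle\ge\alpha|g(tu)|$. If $tu\in\bigcup_j\Omega_j$, then (9) and (10) give
$$\langle\xi,f(tu)\rangle\ge(2M\alpha-K_1)t^2.$$
Otherwise (10) gives
$$\langle\xi,f(tu)\rangle\ge\tfrac38\min\{\langle\xi_+,v\rangle,\langle\xi_-,v\rangle\}\,t^2.$$
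Both constants are positive, so (2) holds at $0$.

For large $j$, take a zero $x^j$ of $g$ with $|x^j|=\rho_j$. Then $x^j\to0$ and $f(x^j)=b(x^j)v\in-\operatorname{int}C$. Hence $0$ is not a w-minimizer, and b) fails. $\square$

**Corollary 2** *The maximal convolution classes satisfying statement a) of Theorem 3 are exactly the classes $\mathcal F_{\mathbb RA}$ with $A$ positive definite. Each strictly contains $\mathcal C^{1,1}$, and any two distinct ones intersect in $\mathcal C^{1,1}$. A convolution class invariant under all invertible linear substitutions satisfies a) if and only if it is contained in $\mathcal C^{1,1}$.*

**Proof** The function $A(x)\log|x|$ lies in $\mathcal F_{\mathbb RA}\setminus\mathcal C^{1,1}$. If $A$ and $B$ are not proportional, then $\mathcal F_{\mathbb RA}\cap\mathcal F_{\mathbb RB}=\mathcal F_{\{0\}}$. An invariant class contained in one $\mathcal F_{\mathbb RA}$ is contained in all of them. The assertions now follow from Theorem 3. $\square$

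## 6 Comparison results

The sufficient conditions of [4], which extend those of Liu, Neittaanmäki and Křížek [9] for polyhedral cones, are the case $V=\{0\}$ of our results. By Corollary 2, the $\mathcal C^{1,1}$ hypothesis of [4, Theorem 5] is the best possible among convolution classes that do not depend on the choice of linear coordinates. The corollary also lists all the ways of enlarging it once this invariance is given up.

Bednařík and Pastor [1, 2] assume $\ell$-stability at the reference point. For continuous functions this implies differentiability there and bounded second-order difference quotients. The quotients of $|x|^2\log(1/|x|)$, a function covered by Theorem 3, are unbounded at $0$. The second class in Example 1 contains nowhere differentiable functions. On the other hand, $\ell$-stability is a hypothesis at one point, and the results of [1, 2] are not special cases of ours. The examples in [5, 8] show that $\mathcal C^1$ is too large. Theorem 3 produces a counterexample inside every convolution class that is too large for the vector problem.

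The scalar and vector answers differ considerably. For instance, let only the pure derivatives $\partial_1^2\varphi,\dots,\partial_m^2\varphi$ be locally bounded. Then $V$ consists of the forms with zero diagonal. The Dini conditions are sufficient for one criterion by Theorem 2, and insufficient for two criteria by Theorem 3.

By Theorem 3, every convolution class that solves the vector problem lies in a class $\mathcal F_V$ that solves it. Our last example shows that the scalar analogue is false. This explains the narrower setting of Theorem 2.

**Example 2** *There is a convolution class in which (1) implies isolated minimality of second order, but which lies in $\mathcal F_V$ only when $V$ is the space of all quadratic forms.*

Let $B_1,\dots,B_d$ be a basis of the quadratic forms, and let $\alpha_1,\dots,\alpha_d\in(0,1)$ be distinct. Put
$$H(\sigma)=\sigma x_1x_2+\sum_i\sigma^{\alpha_i}B_i,\qquad\tau(r)=\log(e+1/r),\qquad\varphi_0(x)=H(\tau(|x|))(x),$$
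with $\varphi_0(0)=0$. A dot will denote differentiation in $\sigma\ge1$. Both $\dot H$ and $\ddot H$ are bounded. Hence $\varphi_0\in\mathcal C^1$, and $\varphi_0''(x)$ differs by $O(1)$ from the Hessian of the form $H(\tau(|x|))$. Since the exponents are distinct, $\varphi_0\in\mathcal F_V$ forces every $B_i$ to lie in $V$.

Let $\mathcal F$ consist of the functions $k*\varphi_0+p$, where $k\in L^1$ has compact support and $\deg p\le2$. This is a convolution class. For $z\in\mathbb R^m$ and $0<t\le1$, the function
$$x\mapsto t^{-2}\big(\varphi_0(z+tx)-\varphi_0(z)-t\varphi_0'(z)x\big)-H\big(\tau(\max\{|z|,t\})\big)(x)$$
vanishes at $0$. On the unit ball its gradient is bounded by
$$c|x|\int_0^1\Big(1+\Big|\log\frac{|z+stx|}{\max\{|z|,t\}}\Big|\Big)ds.$$
This is bounded uniformly in $z$ and $t$, because the logarithm is integrable along segments.

Let $\varphi=k*\varphi_0+p$ satisfy (1) at $x^0$. Then $\varphi'(x^0)=0$. Integration against $k(x^0-z)$ gives
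$$t^{-2}\big(\varphi(x^0+tx)-\varphi(x^0)\big)=J(\tau(t))(x)+R_t(x),$$
where the $R_t$ are uniformly bounded and uniformly Lipschitz on the unit ball, and
$$J(\sigma)=\int k(x^0-z)\,H\big(\min\{\tau(|z|),\sigma\}\big)\,dz.$$
Put $a(\sigma)=\int_1^\sigma\int_{\tau(|z|)>s}k(x^0-z)\,dz\,ds$. Then $\dot J=\dot a\,\dot H$, so
$$J(\sigma)=J(1)+a(\sigma)\dot H(\sigma)-\int_1^\sigma a(s)\ddot H(s)\,ds.$$
Here $\dot H(\sigma)\to x_1x_2$, and $\ddot H$ is integrable on $[1,\infty)$.

Suppose that $a$ is unbounded. Choose $\sigma_j\to\infty$ with $|a(\sigma_j)|=\max_{[1,\sigma_j]}|a|\to\infty$. Dominated convergence gives $J(\sigma_j)/a(\sigma_j)\to x_1x_2$. This contradicts (1) in one of the directions $e_1\pm e_2$.

Thus $a$ is bounded, and so is $J$. The difference quotients of $\varphi$ therefore have a common Lipschitz constant on $S$. Condition (1) and the compactness of $S$ now show that $x^0$ is an isolated minimizer of second order.
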